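# Optimal Landmark Complexity for Data Driven Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random landmark pairs are needed to learn with a similarity function when the transfer function is tuned to the data. For accuracy $\eta$ and confidence $1-\delta$, Kar and Jain [1] use $O(\eta^{-2}\ln(N/\delta\eta))$ pairs, where $N$ is a sup-norm covering number of the class of transfer functions. We show that $\Theta(\eta^{-2}+\eta^{-1}\ln(N/\delta))$ pairs are sufficient and, in the worst case, necessary if the weights may grow by a factor of two. We also find the optimal order for every smaller factor. When no growth is allowed, we replace the covering number by a Rademacher average and prove that this is optimal for every suitably normalized class. In particular, the class of all monotone transfer functions, whose covering number is infinite, needs the same order of landmarks as a single function. We also obtain an optimal margin guarantee and a convex program that competes with all monotone transfer functions.

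## 1 Introduction

In many learning problems the data are accessible only through a pairwise similarity function, which need not be positive semi-definite. Balcan and Blum [2] showed that one can still learn by representing each point through its similarities to a few random *landmarks*. Each landmark costs a similarity evaluation at test time, so their number is the main resource.

Kar and Jain [1] use pairs of landmarks and pass the difference of the two similarities through a *transfer function*, chosen from a class $\mathcal F$ after the landmarks are drawn. Their main result [1, Theorem 3] states that one draw preserves the optimal risk of every $f\in\mathcal F$ to within $\epsilon_1$. With weights bounded by $B$ and a $C_L$-Lipschitz loss, it uses

$$d=\frac{64}{\eta^2}\ln\frac{16BN}{\delta\epsilon_1}\quad\text{pairs},\qquad \eta=\frac{\epsilon_1}{BC_L},$$

where $N$ is the sup-norm covering number of $\mathcal F$ at scale $\eta/4$. This is infinite already for ramp functions of unrestricted slope.

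Related guarantees follow two approaches. The first evaluates the ideal weight function at the sampled landmarks [2, 3, 4]. The bound of Rahimi and Recht [4] is $O(\eta^{-2}\ln(1/\delta))$ for one feature map and one weight function. A union bound extends it to a one-sided guarantee with $O(\eta^{-2}\ln(N/\delta))$ pairs. The second approach, due to Bach [5], refits the weights and lets their Euclidean norm grow by a constant factor. It covers all square-integrable weight functions for one feature map, using $O(\eta^{-2}\ln(1/\delta\eta))$ features in the worst case and fewer under spectral decay. It has since been applied to learnable activation functions [6]. In all these worst-case bounds, the logarithm multiplies $\eta^{-2}$.

We show that for bounded weights this product can be avoided. If the refitted weights may be as large as $(1+\kappa)B$, where $0\le\kappa\le1$, then the optimal number of pairs is

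$$\Theta\left(\frac1{\eta^2}+\frac{\ln(N/\delta)}{\eta(\eta+\kappa)}\right).$$

Moreover, $N$ can be dropped once the Rademacher average of $\mathcal F$ is at most $\eta/4$. The table gives the resulting orders for $B=C_L=1$.

| Class | [1] | This paper, $\kappa=0$ | This paper, $\kappa=1$ |
|---|---|---|---|
| Covering number $N$ | $\eta^{-2}\ln\frac N{\delta\eta}$ | $\eta^{-2}\ln\frac N\delta$ | $\eta^{-2}+\eta^{-1}\ln\frac N\delta$ |
| Monotone and 1-Lipschitz on $[-1,1]$ | $\eta^{-3}+\eta^{-2}\ln\frac1\delta$ | $\eta^{-2}\ln\frac1\delta$ | $\eta^{-2}+\eta^{-1}\ln\frac1\delta$ |
| All monotone functions | no bound | $\eta^{-2}\ln\frac1\delta$ | $\eta^{-2}+\eta^{-1}\ln\frac1\delta$ |

The last column improves on the bounds above even for a single transfer function. Since the usual margin guarantees already give up half the margin, they improve with no growth in the weights at all.

Several ingredients come from earlier work. Comparing a zonoid with a random zonotope through support functions goes back to [7], and the use of contraction for this purpose to [8]. Offset Rademacher processes are studied in [9, 10]. The denominator $\eta(\eta+\kappa)$ is familiar from relative approximation of means [11].

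## 2 Methodology

Let $\mathcal D$ be a distribution on $\mathcal X$, let $\ell:\mathcal X\to\{\pm1\}$ be a labeling, and let $K$ be a similarity function. Landmark pairs $z=(x^+,x^-)$ are drawn from $P=\mathcal D^+\times\mathcal D^-$, the product of the class-conditional distributions. A *transfer function* is an antisymmetric measurable $f:\mathbb R\to[-1,1]$. Write

$$\Delta(x,z)=K(x,x^+)-K(x,x^-),\qquad \phi_f(x,z)=f(\Delta(x,z)).$$

Given independent $z_1,\dots,z_d\sim P$, the ideal and the landmarked predictors form the convex sets

$$\mathcal G_f(B)=\Big\{\mathbb E_{z\sim P}[w(z)\phi_f(\cdot,z)]:|w|\le B\Big\},\qquad \hat{\mathcal G}_f(B)=\Big\{\frac1d\sum_{i=1}^d v_i\phi_f(\cdot,z_i):|v_i|\le B\Big\}.$$

The risk of $g$ under a loss $L$ is $\mathbb E_x L(\ell(x)g(x))$. Its infima over the two sets are denoted $\mathrm{OPT}_f(B)$ and $\widehat{\mathrm{OPT}}_f(B)$. Appendix A relates this notation to that of [1].

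Throughout, $\|\cdot\|_p$ is the norm of $L_p(\mathcal D)$ and the $\sigma_i$ are independent uniform signs. We write $Ph=\mathbb E_z h(z)$ and $\hat Ph=\frac1d\sum_i h(z_i)$. As usual, suprema are assumed measurable.

**Definition 1** (Good landmarks). *The landmarks are $(\eta,\kappa,p)$-good for $\mathcal F$ if, for all $f\in\mathcal F$ and $B>0$,*

1. *every element of $\mathcal G_f(B)$ has $L_p$-distance at most $\eta B$ from $\hat{\mathcal G}_f((1+\kappa)B)$, and*
2. *every element of $\hat{\mathcal G}_f(B)$ has $L_p$-distance at most $\eta B$ from $\mathcal G_f((1+\kappa)B)$.*

We measure the size of $\mathcal F$ in two ways. Its Rademacher average is

$$\mathcal R_d(\mathcal F)=\sup_{t_1,\dots,t_d\in\mathbb R}\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1d\sum_{i=1}^d\sigma_if(t_i)\Big|.$$

Its covering number $\mathcal N_p(\mathcal F,r)$ is the least $N$ such that, for every probability measure $Q$ on $\mathbb R$, at most $N$ members of $\mathcal F$ form an $r$-net of $\mathcal F$ in $L_p(Q)$. This never exceeds the sup-norm covering number.

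### 2.1 Sharing landmarks across transfer functions

Our main result is the following.

**Theorem 2.** *Let $\eta,\delta\in(0,1]$, $\kappa\in[0,1]$ and $1\le p<\infty$. Put $N=1$ if $\mathcal R_d(\mathcal F)\le\eta/4$, and $N=\mathcal N_p(\mathcal F,\eta/4)$ otherwise. If*

$$d\ \ge\ 324\max\left\{\frac p{\eta^2},\ \frac{\ln(2N/\delta)}{\eta(\eta+\kappa)}\right\},$$

*then with probability at least $1-\delta$ the landmarks are $(\eta,\kappa,p)$-good for $\mathcal F$.*

The weights $v_i=w(z_i)$ cannot give this result, because $w$ is arbitrary and may vanish on the sample. We shall instead remove the weights by duality, which leaves a class of nonnegative functions of $z$. We bound the Rademacher average of that class and then use nonnegativity to obtain a strong tail bound.

Let $U$ be the unit ball of the dual of $L_p(\mathcal D)$, and define

$$h_{f,u}(z)=\big|\mathbb E_x[u(x)\phi_f(x,z)]\big|\in[0,1],\qquad \mathcal H=\{h_{f,u}:f\in\mathcal F,\ u\in U\}.$$

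**Lemma 3.** *The landmarks are $(\eta,\kappa,p)$-good for $\mathcal F$ if every $h\in\mathcal H$ satisfies*

$$Ph-(1+\kappa)\hat Ph\le\eta\qquad\text{and}\qquad \hat Ph-(1+\kappa)Ph\le\eta.$$

*Proof.* Choosing the sign of each weight optimally gives

$$\sup_{G\in\mathcal G_f(B)}\langle u,G\rangle=B\cdot Ph_{f,u},\qquad \sup_{g\in\hat{\mathcal G}_f(B)}\langle u,g\rangle=B\cdot\hat Ph_{f,u}.$$

By the Hahn–Banach theorem, the distance from $y$ to a nonempty convex set $C$ equals $\sup_{u\in U}[\langle u,y\rangle-\sup_{c\in C}\langle u,c\rangle]$. Substituting gives both parts of Definition 1. □

**Lemma 4.** *For any fixed $z_1,\dots,z_d$,*

$$\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih(z_i)\le d\,\mathcal R_d(\mathcal F)+\sqrt{pd}.$$

*If $\mathcal F$ has a single element, the left side is at most $\sqrt{pd}$.*

*Proof.* The contraction principle [12, Lemma 26.9] states that $\mathbb E\sup_{a\in A}\sum_i\sigma_i\psi(a_i)\le\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i$ for 1-Lipschitz $\psi$. With $\psi=|\cdot|$, it bounds the left side by

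$$\mathbb E\sup_{f}\Big\|\sum_i\sigma_i\phi_f(\cdot,z_i)\Big\|_p\le\big(\mathbb E_x\mathbb E_\sigma W_x^p\big)^{1/p},\qquad W_x=\sup_f\Big|\sum_i\sigma_if(\Delta(x,z_i))\Big|.$$

For a single $f$, Khintchine's inequality gives $(\mathbb E_\sigma W_x^p)^{1/p}\le\sqrt{pd}$.

In general, fix $x$. Then $\mathbb EW_x\le d\mathcal R_d(\mathcal F)$. Flipping one sign changes $W_x$ by at most 2, so the bounded differences inequality gives $\mathbb Ee^{\lambda(W_x-\mathbb EW_x)}\le e^{\lambda^2d/2}$. Using $y_+^p\le(p/e\lambda)^pe^{\lambda y}$ with $\lambda=\sqrt{p/d}$, we get $\mathbb E(W_x-\mathbb EW_x)_+^p\le(pd/e)^{p/2}$. Minkowski's inequality finishes the proof. □

The next lemma is a variant of Maurey's convex infimum convolution inequality [13]; see also [10]. We prove it directly.

**Lemma 5.** *For nonempty $A\subseteq[0,1]^d$ and $\theta\in(0,1]$,*

$$\mathbb E\exp\Big(\theta\sup_{a\in A}\sum_i(\sigma_i-\theta)a_i\Big)\le\exp\Big(\theta\,\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i\Big).$$

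*Proof.* Let $\psi:\mathbb R\to\mathbb R$ be convex, nondecreasing and 1-Lipschitz. Put $r=\psi(1)-\psi(-1)\in[0,2]$ and $s=\theta(1-\theta/2)r$. Monotonicity gives $\psi(-1-\theta)\le\psi(-1)$, and convexity gives $\psi(1-\theta)\le\psi(-1)+(1-\theta/2)r$. Hence

$$\mathbb Ee^{\theta\psi(\sigma_1-\theta)}\le e^{\theta\psi(-1)}\,\frac{1+e^s}2\le e^{\theta\psi(-1)+s/2+s^2/8}.$$

Since $s/2+s^2/8\le\theta r/2-\theta^2r/4+\theta^2r^2/8\le\theta r/2$, we obtain

$$\mathbb Ee^{\theta\psi(\sigma_1-\theta)}\le e^{\theta\,\mathbb E\psi(\sigma_1)}.\tag{1}$$

Now let $\Psi(y)=\sup_{a\in A}\langle a,y\rangle$ and $\Psi_k(y_{k+1},\dots,y_d)=\mathbb E\Psi(\sigma_1,\dots,\sigma_k,y_{k+1},\dots,y_d)$. Each $\Psi_k$ is convex, nondecreasing and 1-Lipschitz in each variable. Applying (1) to the first variable of $\Psi_k$ shows that $\mathbb E\exp(\theta\Psi_k(\sigma_{k+1}-\theta,\dots,\sigma_d-\theta))$ is nondecreasing in $k$. Its values at $k=0$ and $k=d$ are the two sides of the lemma. □

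*Proof (of Theorem 2).* Put $\tau=(\eta+\kappa)/8\le1/4$ and $\theta=\tau/(2+\tau)$, and let

$$Y_1=\sup_{h\in\mathcal H}\,[Ph-(1+\tau)\hat Ph],\qquad Y_2=\sup_{h\in\mathcal H}\,[\hat Ph-(1+\tau)Ph],\qquad S=\sup_{h\in\mathcal H}\sum_i(\sigma_i-\theta)h(z_i).$$

Since $\tau-\kappa\le\eta/8$ and $0\le h\le1$, by Lemma 3 it suffices to show that $Y_1,Y_2\le7\eta/8$. We proceed in three parts.

*(Part I: symmetrization.)* Let $z_1',\dots,z_d'$ be an independent copy of the landmarks, and put

$$T=\sup_{h\in\mathcal H}\sum_i\big[h(z_i')-h(z_i)-\theta\big(h(z_i')+h(z_i)\big)\big].$$

The identity $a-(1+\tau)b=(1+\tau/2)[a-b-\theta(a+b)]$ gives $dY_1\le(1+\tau/2)\,\mathbb E_{z'}T$. Swapping $z_i$ and $z_i'$ at random shows that $T$ has the same law as

$$\sup_{h\in\mathcal H}\sum_i\big[(\sigma_i-\theta)h(z_i')+(-\sigma_i-\theta)h(z_i)\big].$$

This is at most a sum of two variables, each distributed as $S$. The inequalities of Jensen and Cauchy–Schwarz now give, for $j=1$,

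$$\mathbb E\exp\Big(\frac{\theta d\,Y_j}{2+\tau}\Big)\le\mathbb Ee^{\theta T/2}\le\mathbb Ee^{\theta S}.\tag{2}$$

Exchanging the two samples in the definition of $T$ gives (2) for $j=2$.

*(Part II: the offset process.)* We claim that for any fixed landmarks,

$$\mathbb E_\sigma e^{\theta S}\le N\exp\Big(\theta\big[(1+\theta)\eta d/4+\sqrt{pd}\,\big]\Big).\tag{3}$$

If $\mathcal R_d(\mathcal F)\le\eta/4$, this follows from Lemmas 5 and 4.

Otherwise, let $Q$ be the law of $\Delta(x,z_I)$, where $x\sim\mathcal D$ and $I$ is an independent uniform index. Take an $\eta/4$-net $f_1,\dots,f_N$ in $L_p(Q)$. If $f_k$ is the net point nearest to $f$, then for all $u\in U$,

$$\frac1d\sum_i|h_{f,u}(z_i)-h_{f_k,u}(z_i)|\le\frac1d\sum_i\|\phi_f(\cdot,z_i)-\phi_{f_k}(\cdot,z_i)\|_p\le\|f-f_k\|_{L_p(Q)}\le\frac\eta4.$$

Thus $S\le\max_kS_k+(1+\theta)\eta d/4$, where $S_k$ is defined like $S$ for the class $\{f_k\}$. Lemmas 5 and 4 give $\mathbb E_\sigma e^{\theta S_k}\le e^{\theta\sqrt{pd}}$. Summing over $k$ proves (3).

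*(Part III: the tail bound.)* By (2), (3) and Markov's inequality, with probability at least $1-\delta$ both $Y_1$ and $Y_2$ are at most

$$(2+2\tau)\frac\eta4+(2+\tau)\sqrt{\frac pd}+\frac{(2+\tau)^2\ln(2N/\delta)}{\tau d}\ \le\ \frac{5\eta}8+\frac\eta8+\frac\eta8.\qquad\square$$

Let $\mathcal V$ be the class of transfer functions of total variation at most 1 on $[0,\infty)$. It contains every monotone transfer function, continuous or not.

**Corollary 6.** *We have $\mathcal R_d(\mathcal V)\le2/\sqrt d$. Hence Theorem 2 holds for $\mathcal V$ with $N=1$.*

*Proof.* By antisymmetry and reordering we may assume $0=t_0\le t_1\le\dots\le t_d$. Since $f(0)=0$,

$$\Big|\sum_i\sigma_if(t_i)\Big|=\Big|\sum_k\big(f(t_k)-f(t_{k-1})\big)\sum_{i\ge k}\sigma_i\Big|\le\max_k\Big|\sum_{i\ge k}\sigma_i\Big|.$$

Doob's $L_2$ inequality bounds the expectation by $2\sqrt d$. Finally, $d\ge324/\eta^2$ implies $2/\sqrt d\le\eta/4$. □

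### 2.2 Working with losses and margins

Definition 1 does not mention a loss, so one draw serves all Lipschitz losses.

**Corollary 7.** *Under the hypotheses of Theorem 2 with $p=1$, the following holds with probability at least $1-\delta$. For every $f\in\mathcal F$, every $B>0$ and every $C_L$-Lipschitz loss,*

$$\widehat{\mathrm{OPT}}_f((1+\kappa)B)\le\mathrm{OPT}_f(B)+\eta BC_L,\tag{4}$$

*and likewise with $\mathrm{OPT}$ and $\widehat{\mathrm{OPT}}$ exchanged.*

*Proof.* The risks of $g$ and $G$ differ by at most $C_L\|g-G\|_1$. □

For $\kappa=0$ and $\eta=\epsilon_1/(BC_L)$ this gives $\sup_f|\widehat{\mathrm{OPT}}_f(B)-\mathrm{OPT}_f(B)|\le\epsilon_1$. That is the conclusion of [1, Theorem 3], obtained here without compactness. Larger values of $p$ handle the margin loss, which is not Lipschitz.

**Corollary 8.** *Let $0<\gamma\le B$ and $\epsilon_1,\delta\in(0,1)$. Define $N$ as in Theorem 2 with $\eta=\gamma/(11B)$ and $p=\ln(e/\epsilon_1)$. Suppose that*

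$$d\ge324\max\Big\{121\,\frac{B^2}{\gamma^2}\ln\frac e{\epsilon_1},\ \ 22\,\frac B\gamma\ln\frac{2N}\delta\Big\}.$$

*Then with probability at least $1-\delta$, for every $f\in\mathcal F$ and $G\in\mathcal G_f(B)$ there is $g\in\hat{\mathcal G}_f(B)$ with*

$$\Pr_x[\ell(x)g(x)<\gamma/2]\le\Pr_x[\ell(x)G(x)<\gamma]+\epsilon_1.$$

*Proof.* Apply Theorem 2 with $\kappa=1/2$. The compact set $\hat{\mathcal G}_f(3B/2)$ contains some $g'$ with $\|g'-G\|_p\le\gamma/11$. Markov's inequality gives $\Pr_x[|g'-G|>\gamma/4]\le(4/11)^p\le e^{-p}\le\epsilon_1$. Take $g=2g'/3$. □

For $B=1$ and a single $f$, the margin guarantees of [2] and [1, Theorem 2] use $O(\gamma^{-2}\ln(1/\delta\epsilon_1))$ landmarks with the weights $w(z_i)$. Refitting lowers this to $O(\gamma^{-2}\ln(1/\epsilon_1)+\gamma^{-1}\ln(1/\delta))$, for all monotone $f$ and all $w$ at once.

### 2.3 Tuning without enumeration

The routine FTUNE of [1] searches through $\mathcal F$, which is impractical for a class as large as $\mathcal V$. If each landmark pair may have its own transfer function, we get an additive model with total variation constraints, of the kind studied in [14]. It can be fitted by a convex program, which is linear for the hinge loss. Below, $\mathrm{sgn}(0)=0$.

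> **Algorithm 1** ADDTUNE
>
> **Require:** Landmark pairs $z_1,\dots,z_d$, labeled points $x_1,\dots,x_n$, a convex loss $L$, a bound $B$.
>
> **Ensure:** A predictor $\hat g$.
>
> 1. Define $s_{ik}(x)=\mathrm{sgn}(\Delta(x,z_i))\cdot\mathbf 1\big[|\Delta(x,z_i)|\ge|\Delta(x_k,z_i)|\big]$.
> 2. Minimize the empirical risk of $\frac{2B}d\sum_{i,k}a_{ik}s_{ik}$ subject to $\sum_k|a_{ik}|\le1$ for each $i$.
> 3. **return** the minimizer $\hat g$.

**Theorem 9.** *Let $\eta,\delta\in(0,1]$ and $d\ge324\max\{\eta^{-2},\eta^{-1}\ln(2/\delta)\}$. Let $L$ be $C_L$-Lipschitz, and let the $x_k$ be i.i.d. from $\mathcal D$ and independent of the landmarks. With probability at least $1-2\delta$, the risk of $\hat g$ is at most*

$$\inf_{f\in\mathcal V}\mathrm{OPT}_f(B)+BC_L\Big(\eta+\frac{16+6\sqrt{\ln(2/\delta)}}{\sqrt n}\Big).$$

*Proof.* Fix the landmarks and let $\mathcal A=\{\frac{2B}d\sum_i\phi_{f_i}(\cdot,z_i):f_1,\dots,f_d\in\mathcal V\}$. This class contains all feasible predictors of Algorithm 1, as well as $\hat{\mathcal G}_f(2B)$ for every $f\in\mathcal V$. Each member of $\mathcal A$ agrees on the training set with a feasible predictor: take the $a_{ik}$ to be the increments of $f_i$ along the sorted values $|\Delta(x_k,z_i)|$. So $\hat g$ minimizes the empirical risk over $\mathcal A$.

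By Corollary 6, $\mathcal A$ has Rademacher average at most $4B/\sqrt n$ on any $n$ points. Its losses lie in an interval of length $4BC_L$. Symmetrization, contraction and bounded differences therefore show that, with probability at least $1-\delta$, true and empirical risks differ throughout $\mathcal A$ by at most

$$\frac{8BC_L}{\sqrt n}+4BC_L\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The excess risk of $\hat g$ in $\mathcal A$ is at most twice this. Now apply (4) with $\kappa=1$. □

## 3 Lower bounds

Fix $B,C_L>0$. Call $d$ *$(\eta,\kappa,\delta)$-sufficient for $\mathcal F$* if, for every $\mathcal D,\ell,K$ and every $C_L$-Lipschitz loss, with probability at least $1-\delta$ inequality (4) holds for all $f\in\mathcal F$. This asks for less than Theorem 2 provides. All our examples have a finite domain, balanced classes and a symmetric $K$.

### 3.1 Optimality in all parameters

**Theorem 10.** *Let $0<\eta\le1/16$, $0<\delta\le1/64$ and $\kappa\in[0,1]$, and let $N$ be a positive integer. If $d$ is $(\eta,\kappa,\delta)$-sufficient for every class of at most $N$ transfer functions, then*

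$$d\ge\max\Big\{\frac1{128\eta^2},\ \frac{\ln(N/32\delta)}{64\,\eta(\eta+\kappa)}\Big\}.$$

*The first bound persists if the landmarks are selected by any rule and the predictor is any function of the embedding $(\phi_f(x,z_i))_{i\le d}$.*

In this range $\ln(N/32\delta)\ge\frac17\ln(2N/\delta)$, so the bound matches Theorem 2 with $p=1$ up to a universal constant. We need two lemmas.

**Lemma 11.** *On any finite labeled domain there is a symmetric $K$ with values in $[0,1]$ such that every table $\phi(x,z)\in[-1,1]$ equals $\phi_f$ for some continuous transfer function $f$.*

*Proof.* Assign a different power of $1/2$ to each set $\{x,y\}$ of one or two points, and let $K(x,y)$ be this value. Then $|\Delta(x,z)|$ is nonzero, and its binary expansion determines the two sets $\{x,x^+\}$ and $\{x,x^-\}$ up to order. Their intersection is $\{x\}$, and the labels then identify $x^+$ and $x^-$. So the numbers $|\Delta(x,z)|$ are distinct. Prescribe $f$ at each $\Delta(x,z)$, extend by antisymmetry, and interpolate linearly. □

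**Lemma 12.** *If $0\le q'<q\le1/2$, then $\Pr[\mathrm{Bin}(d,q)\le dq']\ge\frac1{16}\exp(-2d(q-q')^2/q)$.*

*Proof.* Greenberg and Mohri [15] prove that $\Pr[\mathrm{Bin}(d,r)\ge dr]>1/4$ whenever $r>1/d$. Taking $r=1-q'$ gives $\Pr[\mathrm{Bin}(d,q')\le dq']>1/4$ for $d\ge2$, and the case $d=1$ is immediate. By Cauchy–Schwarz applied to the likelihood ratio,

$$\frac1{16}\le\Pr[\mathrm{Bin}(d,q)\le dq']\cdot\Big(1+\frac{(q-q')^2}{q(1-q)}\Big)^d.$$

The claim follows since $1-q\ge1/2$. □

*Proof (of Theorem 10).* We give one construction for each bound. Both are realized through Lemma 11.

*(Part I.)* We use independent weak voters, as in Freund's lower bound for boosting [16]. Let $x=(y,s,j)$ have independent components: a uniform label $y$, a vector $s\in\{\pm1\}^m$ of independent signs with mean $\beta$, and a uniform index $j\in\{1,\dots,m\}$. Set $\phi(x,z)=y\,s_{j(z)}$, where $j(z)$ is the index component of $x^+$. Take $L(t)=C_L(B\beta-t)_+$.

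The weight $w\equiv B$ gives $\ell(x)G(x)=\frac Bm\sum_ks_k$. Hence $\mathrm{OPT}_f(B)\le BC_L/\sqrt m$.

Any $d$ landmarks reveal at most $d$ of the variables $ys_k$. Let $Q_+$ and $Q_-$ be their joint laws given $y=1$ and $y=-1$. By Cauchy–Schwarz,

$$\sum_\xi\min\{Q_+(\xi),Q_-(\xi)\}\ge\frac12\Big(\sum_\xi\sqrt{Q_+(\xi)Q_-(\xi)}\Big)^2\ge\frac12(1-\beta^2)^d.\tag{5}$$

Since $L(t)+L(-t)\ge2BC_L\beta$, every function of the embedding has risk at least $\frac12BC_L\beta(1-\beta^2)^d$. Choose $\beta=8\eta$ and $m>\eta^{-2}$. If $d\le1/(128\eta^2)$, this risk is at least $2\eta BC_L$, whereas $\mathrm{OPT}_f(B)<\eta BC_L$. So (4) fails for every choice of landmarks.

*(Part II.)* Let $x=(y,\omega)$, with a uniform label $y$ and an independent vector $\omega\in\{0,1\}^N$ of independent Bernoulli($q$) bits. Define $f_1,\dots,f_N$ by $\phi_{f_k}(x,z)=\ell(x)\,\omega_k(x^+)$. Take $L(t)=C_L(2B-t)_+$, which is affine on the range of all predictors involved. Let $\hat q_k$ be the fraction of landmark pairs with $\omega_k(x^+)=1$. Then

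$$\widehat{\mathrm{OPT}}_{f_k}((1+\kappa)B)-\mathrm{OPT}_{f_k}(B)=BC_L\big(q-(1+\kappa)\hat q_k\big).\tag{6}$$

Choose $q=\min\{1/2,2\eta/\kappa\}$, with $q=1/2$ if $\kappa=0$, and let $q'=(q-2\eta)/(1+\kappa)\ge0$. Then $q-q'\le\kappa q+2\eta\le4\eta$.

The $N$ events $\hat q_k\le q'$ are independent, and each violates (4). By Lemma 12, each has probability at least $\pi=\frac1{16}e^{-64d\eta(\eta+\kappa)}$. Therefore

$$\delta\ge1-(1-\pi)^N\ge\tfrac12\min\{1,N\pi\}.$$

This forces $N\pi\le2\delta$, which is the second bound. □

The same constructions show that both terms of Corollary 8 are necessary when $\gamma\le B/4$ and $\epsilon_1,\delta\le1/64$.

- In Part I, take $\beta=2\gamma/B$ and $m$ so large that $\Pr_x[\ell(x)G(x)<\gamma]\le\epsilon_1$. By (5), every landmarked predictor has $\Pr_x[\ell(x)g(x)\le0]\ge\frac14e^{-2\beta^2d}$. Hence $d\ge\frac{B^2}{8\gamma^2}\ln\frac1{8\epsilon_1}$.
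- In Part II, take $q=\gamma/B$, so that $w\equiv B$ has margin $\gamma$ everywhere. The embedding for $f_k$ vanishes identically with probability $(1-q)^d\ge e^{-2qd}$, independently over $k$. Hence $d\ge\frac B{2\gamma}\ln\frac N{2\delta}$.

### 3.2 Optimality for individual classes

Theorem 10 concerns the worst class of a given size. For $\kappa=0$ we can treat each class separately. Call $\mathcal F$ *anchored* if there is a $t_0$ with $f(t_0)=1$ for all $f\in\mathcal F$. For example, the sign function together with all ramps of slope at least 1 is anchored at $t_0=1$.

**Theorem 13.** *Let $0<\eta\le1/16$ and $0<\delta\le1/64$, and let $d$ be $(\eta,0,\delta)$-sufficient for a nonempty class $\mathcal F$.*

1. *If $\mathcal F$ is anchored, then $\mathcal R_d(\mathcal F)\le20\eta$ and $d\ge\ln(1/32\delta)/(64\eta^2)$.*
2. *In general, $\mathcal R_d(\mathcal F)\le\max\{40\eta,\ 3\sqrt{\ln(2d)/d}\}$.*

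*Proof.* The functions $f$ and $-f$ give the same predictors, so $d$ is also sufficient for $\mathcal F\cup-\mathcal F$. Consider a nonempty $\mathcal F'\subseteq\mathcal F\cup-\mathcal F$ and reals $t_0,\dots,t_d$ such that $f(t_0)\ge|f(t_j)|$ for all $f\in\mathcal F'$ and all $j$. Put

$$M(\mathcal F')=\mathbb E\sup_{f\in\mathcal F'}\Big|\sum_{j=1}^d\sigma_jf(t_j)\Big|.$$

We first prove the implication

$$M(\mathcal F')\ge0.95\,d\rho\quad\text{and}\quad\rho\ge1/\sqrt{2d}\qquad\Longrightarrow\qquad\rho\le20\eta.\tag{7}$$

Let the negative class be $\{a,b\}$ and the positive class be $\{\pm1\}\times\{1,\dots,d\}$. Each class has mass $1/2$, spread uniformly. Let $K$ be symmetric and zero within each class, with

$$K(a,(s,j))=-st_j,\qquad K(b,(s,j))=-t_0.$$

Subtracting a constant gives the normalization $K\le1$ of [1] without changing $\Delta$. For $z=((s,j),c)$ and $f\in\mathcal F'$, antisymmetry gives

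$$\mathbb E_x[\ell(x)\phi_f(x,z)]=\tfrac14\big(f(t_0)+sf(t_j)\big)+\tfrac12f(t_0)\mathbf 1[c=b]\ \ge\ 0.$$

Under the loss $C_L(2B-t)_+$, it is therefore optimal to set every weight to $B$. Write $z_i=((s_i,j_i),c_i)$, and let $\hat b$ be the fraction of the $c_i$ equal to $b$. Then

$$\frac{\widehat{\mathrm{OPT}}_f(B)-\mathrm{OPT}_f(B)}{BC_L}=-\frac1{4d}\sum_is_if(t_{j_i})+\frac{f(t_0)}2\Big(\frac12-\hat b\Big).\tag{8}$$

Let $W=\sup_{f\in\mathcal F'}|\sum_is_if(t_{j_i})|$. By Jensen's inequality, deleting all repeat occurrences of each index does not increase $\mathbb EW$. Every index occurs with the same probability, which is at least $1-1/e$. A second use of Jensen's inequality, over the set of indices that occur, gives

$$\mathbb EW\ge(1-1/e)M(\mathcal F')\ge0.6\,d\rho.$$

Changing one landmark pair moves $W$ by at most 2, so the Efron–Stein inequality gives $\operatorname{Var}W\le d\le2d^2\rho^2$. By Cantelli's inequality,

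$$\Pr[W>0.2\,d\rho]\ge\frac{0.16}{2+0.16}=\frac2{27}.$$

Flipping all the $s_i$ preserves their law. So with probability at least $1/27$, the first term of (8) exceeds $\rho/20$ for some $f$. Independently, $\hat b\le1/2$ with probability at least $1/2$. Thus (8) exceeds $\rho/20$ for some $f$ with probability at least $1/54>\delta$. This proves (7).

*(Claim 1.)* Take $\mathcal F'=\mathcal F$, the anchor $t_0$, and $\rho=\mathcal R_d(\mathcal F)$. Choose $t_1,\dots,t_d$ with $M(\mathcal F)\ge0.95\,d\rho$. The anchor gives $\rho\ge\frac1d\mathbb E|\sum_i\sigma_i|\ge1/\sqrt{2d}$, so (7) applies.

For the bound on $d$, fix one $f$. The first term of (8) is nonnegative with probability at least $1/2$. By Lemma 12, the independent event $\hat b\le1/2-4\eta$ has probability at least $\frac1{16}e^{-64d\eta^2}$. When both occur, (8) is at least $2\eta$. Hence $\delta\ge\frac1{32}e^{-64d\eta^2}$.

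*(Claim 2.)* Suppose $R=\mathcal R_d(\mathcal F)>3\sqrt{\ln(2d)/d}$, and choose $t_1,\dots,t_d$ with $M(\mathcal F)\ge0.95\,dR$. For $k=1,\dots,d$ let

$$\mathcal F_k=\{f\in\mathcal F\cup-\mathcal F:\ f(t_k)=\max_j|f(t_j)|\},$$

discarding empty classes. These classes cover $\mathcal F$ up to sign. By bounded differences, each supremum defining $M(\mathcal F_k)$ is sub-Gaussian with variance proxy $d$. Hence $M(\mathcal F)\le\max_kM(\mathcal F_k)+\sqrt{2d\ln d}$, and some $k$ satisfies

$$M(\mathcal F_k)\ge(0.95-\sqrt2/3)\,dR\ge0.95\,d\,(R/2).$$

Apply (7) to $\mathcal F_k$ with $t_0=t_k$ and $\rho=R/2$. □

### 3.3 Discussion

Let $\kappa=0$ and $\delta\le1/64$. Theorems 2 and 13 show that for every anchored class, the best accuracy guaranteed by $d$ random pairs is

$$\Theta\Big(\min\Big\{1,\ \mathcal R_d(\mathcal F)+\sqrt{\ln(1/\delta)/d}\Big\}\Big),$$

with universal constants. (Accuracy 1 is attained by the zero predictor.) For an arbitrary class, this accuracy tends to zero if and only if $\mathcal R_d(\mathcal F)\to0$. This condition is the exact replacement for the compactness assumption of [1].

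Theorem 10 also limits selection heuristics such as DSELECT [1]. In the worst case, no selection rule improves on the order $\eta^{-2}$, and for $\kappa=1$ random selection already attains this order whenever $\ln(N/\delta)\le1/\eta$. Selection may still help on particular data sets.

For $\kappa>0$, our bound is optimal as a function of $N,\eta,\kappa$ and $\delta$. We have not determined the rate of each individual class in that regime.

## References

[1] P. Kar and P. Jain. Similarity-based learning via data driven embeddings. NIPS, 2011. arXiv:1112.5404.

[2] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. ICML, 2006.

[3] P. Kar and P. Jain. Supervised learning with similarity functions. NIPS, 2012. arXiv:1210.5840.

[4] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. NIPS, 2008.

[5] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017. arXiv:1502.06800.

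[6] Z. Ma, J. Yang and Y. Yang. On the generalization properties of learning the random feature models with learnable activation functions. arXiv:2510.15327, 2025.

[7] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. Acta Mathematica, 1989.

[8] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proceedings of the AMS, 1990.

[9] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[10] V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

[11] Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.

[12] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[13] B. Maurey. Some deviation inequalities. Geometric and Functional Analysis, 1991.

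[14] S. Matsushima. Statistical learnability of generalized additive models based on total variation regularization. arXiv:1802.03001, 2018.

[15] S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. Statistics & Probability Letters, 2014. arXiv:1306.1433.

[16] Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.

## A Comparison with the model of Kar and Jain

In [1], the loss is applied to

$$\mathbb E_{x',x''}\big[w(x',x'')\,f(K(x,x')-K(x,x''))\ \big|\ \ell(x')=\ell(x),\ \ell(x'')\ne\ell(x)\big].$$

For symmetric $w$, antisymmetry of $f$ makes this equal to $\ell(x)\,\mathbb E_z[w(z)\phi_f(x,z)]$, the signed margin of an element of $\mathcal G_f(B)$. Conversely, every weight function on positive–negative pairs extends to a symmetric one.

Symmetry of $w$ is used implicitly in the proof of [1, Theorem 2], where the two landmarks exchange roles for negative $x$. Without it, the ideal weights could depend on the unknown label of $x$. Likewise, the loss of the landmarked predictor in [1] must be read as $L(\ell(x)g(x))$. With these conventions, the two risks compared in [1, Theorem 3] are $\mathrm{OPT}_f(B)$ and $\widehat{\mathrm{OPT}}_f(B)$.

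Part II of the proof of that theorem asserts that $\mathrm{OPT}_f(B)\le\widehat{\mathrm{OPT}}_f(B)$ for every choice of landmarks. Equation (6) with $\kappa=0$ shows that this fails whenever $\hat q_k>q$. Corollary 7 establishes this direction up to the error $\epsilon_1$ with high probability, which is what the two-sided conclusion requires. Our proofs use no result of [1].
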